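\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\tilde{O}}

\title{How many imperfect inspectors equal a perfect one?\\ A sharp threshold for unmatched counts at high defect rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $M$ items has a Poisson number of defects with mean $\lambda$. It is examined by $k$ independent inspectors, with unknown detection rates $p_i$, who report only how many defects they found. We ask when these counts estimate $\lambda$ as well as a perfect inspector would, and give the answer for $\lambda\to\infty$ with the $p_i$ bounded away from $0$ and $1$. Put $\kappa=1+\sum_i p_i/(1-p_i)$ and $X=8\pi^2\lambda e^{-4\pi^2\lambda/\kappa}$. The large-sample efficiency of maximum likelihood, relative to perfect inspection, is shown to be $X/(1+X)+o(1)$. For equal rates it therefore jumps from $0$ to $1$ at $k\sim4\pi^2\frac{1-p}{p}\frac{\lambda}{\ln\lambda}$. For arbitrary $M\ge2$, the perfect inspector's estimate can be reproduced with negligible error, uniformly over nearby parameters, if and only if $k/\lambda+\min(X,Mk/\lambda^2)\to\infty$. An explicit estimator does so whenever this condition holds.
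\end{abstract}

\section{Introduction}

Suppose that we wish to estimate the defect rate $\lambda$ of a production process from a sample of $M$ items. An inspector who never misses a defect would report the sample mean, whose variance under the Poisson model is $\lambda/M$. Real inspectors miss defects at unknown rates, and the natural remedy is to use several of them. If their findings can be matched defect by defect, this is the Capture-Recapture method, and its excess variance decays exponentially with the number of inspectors.

Gadrich and Katriel \cite{gk} considered two inspectors whose findings {\it cannot} be matched. They showed that the counts alone identify $\lambda$, and analyzed moment and maximum likelihood estimators, related to those of Holgate \cite{holgate}. The variances they found are much larger than that of Capture-Recapture. Here we ask how many such inspectors it takes to remove the loss altogether.

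The same model is used in ecology, where it is called the N-mixture model (Royle \cite{royle}, Dennis et al.\ \cite{dennis}), and the loss of information caused by not marking animals has been stressed by Barker et al.\ \cite{barker}. The closest asymptotic results we know for many inspectors concern a single item and a common rate $p$. This is the binomial $(n,p)$ problem (Carroll and Lombard \cite{carroll}, Hall \cite{hall}, Schneider et al.\ \cite{schneider}), in which $k$ counts determine a large $n$ with relative variance about $2(1-p)^2/(kp^2)$. Comparison with the Poisson relative variance $1/\lambda$ suggests that $k\gg\lambda$ inspectors are needed. That is also the number needed to recover the true count of a typical item.

We show that, given enough items, order $\lambda/\ln\lambda$ inspectors suffice, and that the efficiency passes abruptly from $0$ to $1$ at an explicit multiple of $\lambda/\ln\lambda$. This happens while the error in each individual count still tends to infinity. The reason is that the number of defects is an integer. A weighted sum of the counts therefore has a faint ripple in its distribution, with a period of one defect, and the phase of the ripple calibrates the inspectors. The phase determines $\lambda$ only modulo $1$, however. Finding the integer part imposes a second condition, $Mk\gg\lambda^2$, which cannot be seen in the Fisher information.

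Both mechanisms have analogues for continuous measurements. Kendall \cite{kendall} estimated an unknown unit of length from a trigonometric sum. Hendrickson et al.\ \cite{hendrickson} calibrate image sensors using the integer peaks of a Poisson count observed with Gaussian noise, thereby improving on the use of means and variances. Ambiguity by a whole period is a known cause of failure of the Cram\'er--Rao approximation in time delay estimation (Weiss and Weinstein \cite{weiss}). Our contribution is to establish these effects for binomial counts, with a growing number of unknown detection rates, and to find the exact condition under which perfect inspection is attained. We know of no earlier treatment of this question.

The problem is formulated in Section \ref{model}. All limits are for $\lambda\to\infty$ with detection rates bounded away from $0$ and $1$. In Section \ref{moment} we construct an explicit estimator which works under our condition. In Section \ref{ml} we evaluate the asymptotic variance of maximum likelihood, uniformly in the number of inspectors. In Section \ref{lower} we prove that the condition is necessary for any estimator. Section \ref{comparison} compares the results with Capture-Recapture.

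\section{The Model}\label{model}

There are $M\ge2$ independent items and $k\ge2$ inspectors. Item $m$ has $N_m$ defects, of which inspector $i$ finds $R_{m,i}$, where
$$N_m\sim Poisson(\lambda),\qquad R_{m,i}\mid N_m\sim Binomial(N_m,p_i),$$
and the counts are independent given $N_m$. Only the $R_{m,i}$ are observed, and $\lambda,p_1,\dots,p_k$ are unknown. For a single item we write $N$ and $R=(R_1,\dots,R_k)$. Denote
$$q_i=1-p_i,\qquad \omega_i=\frac{p_i}{q_i},\qquad s_j=\sum_{i=1}^k\omega_i^j,\qquad\kappa=1+s_1,$$
$$v=\frac{\lambda}{\kappa},\qquad X=8\pi^2\lambda e^{-4\pi^2v}.$$

Unless stated otherwise, limits are taken along an arbitrary sequence of parameters $(\lambda,k,M,p_1,\dots,p_k)$ such that
\begin{equation}\label{A}
\lambda\to\infty,\qquad \epsilon\le p_i\le1-\epsilon\quad(1\le i\le k),
\end{equation}
with $\epsilon>0$ fixed. In particular $\kappa\asymp k$.

A perfect inspector would report $\bar N=\frac1M\sum_mN_m$. We say that an estimator $\hat\lambda$ {\it matches perfect inspection} if
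$$\hat\lambda-\bar N=o_P\big(\sqrt{\lambda/M}\big).$$
In that case $\sqrt{M/\lambda}\,(\hat\lambda-\lambda)$ is asymptotically standard normal, so the perfect inspector's confidence interval may be used with $\hat\lambda$ in place of $\bar N$. The question is:
\begin{center}
For which $k$ and $M$ can perfect inspection be matched from the counts alone?
\end{center}
The answer will be the condition
\begin{equation}\label{C}
\frac k\lambda+\min\Big(X,\frac{Mk}{\lambda^2}\Big)\to\infty .
\end{equation}

An estimator must of course work at more than one parameter value. The relevant alternatives are those with the same mean counts $\mu_i=\lambda p_i$. We denote by $P_t$ the model with defect rate $t$ and detection rates $\mu_i/t$.

We will also use the linear predictor of $N$ and its error,
$$T=\frac1\kappa\Big(\lambda+\sum_i\frac{R_i}{q_i}\Big),\qquad \xi=N-T.$$
These satisfy
\begin{equation}\label{xi}
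\kappa\xi=(N-\lambda)-\sum_i\frac{R_i-p_iN}{q_i}.
\end{equation}
The $k+1$ terms on the right are uncorrelated, with variances $\lambda$ and $\lambda\omega_i$. The first term and the $i$-th summand both have covariance $\lambda p_i$ with $R_i$, and the other summands have covariance $0$ with it. Hence
\begin{equation}\label{orth}
E\xi=0,\qquad E\xi^2=v,\qquad \Cov(\xi,R_i)=0,\qquad \Var(T)=\lambda-v.
\end{equation}

\section{Moment-type and phase estimators}\label{moment}

\subsection{Constructing the estimators}

For $1\le m\le M$ and $1\le j\le k/2$, with $m+1$ read modulo $M$, take the four counts
$$x=R_{m,2j-1},\quad x'=R_{m+1,2j},\quad u=R_{m,2j},\quad u'=R_{m+1,2j-1},$$
and put
$$A_{mj}=2xx'uu',\qquad D_{mj}=A_{mj}-x(x-1)x'(x'-1)-u(u-1)u'(u'-1).$$
Given $N_m=n$ and $N_{m+1}=n'$, their means are
\begin{equation}\label{cm}
2p_{2j-1}^2p_{2j}^2\cdot n^2n'^2\qquad\text{and}\qquad 2p_{2j-1}^2p_{2j}^2\cdot nn'(n+n'-1).
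\end{equation}
The totals $A=\sum A_{mj}$ and $D=\sum D_{mj}$ thus satisfy $ED/EA=f(\lambda)$, where $f(t)=(2t+1)/(t+1)^2$ is decreasing for $t>0$. Our {\it moment-type estimator} is
$$\tilde\lambda=f^{-1}(D/A).$$

The second estimator uses the integrality of $N$. Split the items into two halves, as nearly equal as possible. From the first half compute $\tilde\lambda$, the mean counts $\bar r_i$, and $\tilde p_i=\bar r_i/\tilde\lambda$. Define $\tilde q_i,\tilde\omega_i,\tilde s_1$ accordingly, and put
$$a_i=\frac{\tilde\omega_i}{\tilde s_1},\qquad b_i=1-e^{-2\pi\ii a_i},\qquad b=\sum_ib_i,\qquad z_i=1+\frac{e^{2\pi\ii a_i}-1}{\tilde p_i}.$$
Let $\bar W,\bar Z$ be the averages, over the second half, of
$$W=\sum_i\frac{b_iR_i}{\tilde p_i},\qquad Z=\prod_iz_i^{R_i}.$$
To see the purpose of these quantities, put $d_i=p_i/\tilde p_i-1$ and note that $q_i+p_iz_i=e^{2\pi\ii a_i}(1+b_id_i)$. Since $\sum a_i=1$ and $N$ is an integer, we have, with the first half held fixed,
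\begin{equation}\label{WZ}
E(W\mid N)=N(b+\Delta),\qquad E(Z\mid N)=\gamma^N,
\end{equation}
where $\Delta=\sum_ib_id_i$ and $\gamma=\prod_i(1+b_id_i)$. The phase of $\bar Z$ therefore measures the calibration error in $\im\bar W$, and we set
$$\hat\lambda_2=\frac{\im\bar W-\arg\bar Z}{\im b},\qquad \arg\in(-\pi,\pi].$$
Exchanging the halves, as in Schick \cite{schick}, gives $\hat\lambda_1$. The {\it phase estimator} is the average of $\hat\lambda_1$ and $\hat\lambda_2$, weighted by the sizes of the first and second halves. Any estimator whose formula is undefined is set to $0$.

\subsection{Precision of the moment-type estimator}

Assume $Mk\to\infty$. Each count differs from its mean by $O(\sqrt\lambda)$ in every $L^r$ norm, and
$$D_{mj}=xx'(x+x'-1)+uu'(u+u'-1)-(xx'-uu')^2.$$
Hence $A_{mj}$ and $D_{mj}$ are $O(\lambda^4)$ and $O(\lambda^3)$ in $L^2$, which are the orders of their means. Given all the $N_m$, each block of four counts is independent of all but at most two other blocks. So $A/EA$ and $D/ED$ differ from their conditional means by $O_P((Mk)^{-1/2})$.

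In (\ref{cm}) write $n=\lambda+\delta$ and $n'=\lambda+\delta'$. With remainders measured in $L^2$,
$$n^2n'^2=\lambda^4+2\lambda^3(\delta+\delta')+O(\lambda^3),\qquad nn'(n+n'-1)=2\lambda^3+3\lambda^2(\delta+\delta')+O(\lambda^2).$$
Remainders belonging to non-adjacent $m$ are independent. Centering them and averaging, we obtain
$$\frac A{EA}=1+4\frac{\bar N-\lambda}{\lambda}+O_P(r),\qquad \frac D{ED}=1+3\frac{\bar N-\lambda}{\lambda}+O_P(r),$$
where $r=(Mk)^{-1/2}+\lambda^{-1}M^{-1/2}$. Since $(\bar N-\lambda)^2/\lambda^2=O_P(r)$, it follows that
$$\ln f(\tilde\lambda)-\ln f(\lambda)=-\frac{\bar N-\lambda}{\lambda}+O_P(r).$$
Finally $d\ln f/d\ln t=-1+O(1/t)$, and inverting gives

\begin{theorem}\label{tmom}
Assume (\ref{A}) and $Mk\to\infty$. Then
$$\tilde\lambda-\bar N=O_P\Big(\frac{\lambda}{\sqrt{Mk}}+\frac1{\sqrt M}\Big).$$
In particular $\tilde\lambda$ matches perfect inspection if $k/\lambda\to\infty$.
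\end{theorem}

\subsection{Precision of the phase estimator}

Assume (\ref{C}). If $M<k$ then $Mk/\lambda^2<(k/\lambda)^2$, so $k/\lambda\to\infty$ and Theorem \ref{tmom} applies. Suppose then that $M\ge k$. Now $k/\lambda\to\infty$ would imply that both terms of the minimum in (\ref{C}) diverge. Thus in any case
$$X\to\infty,\qquad Mk/\lambda^2\to\infty .$$
These imply $\lambda/k=O(\ln\lambda)$ and $M/\lambda\ge\sqrt{Mk}/\lambda\to\infty$. So $\rho=(Mk)^{-1/2}+(M\lambda)^{-1/2}$ satisfies $\lambda\rho\to0$ and $k\rho^2\to0$.

By Theorem \ref{tmom}, $\tilde\lambda/\lambda=1+O_P(\rho)$. Also $E(\bar r_i/\mu_i-1)^2=O(\rho^2)$, uniformly in $i$. Therefore
$$\sum_id_i^2=O_P(k\rho^2)=o_P(1),\qquad \frac1k\sum_i|d_i|=O_P(\rho).$$
With probability tending to $1$, all $\tilde p_i$ lie in $[\epsilon/2,1-\epsilon/2]$, and then $|b_i|\le2\pi a_i=O(1/k)$. It follows that
$$\im b=2\pi+o_P(1),\qquad\Delta=O_P(\rho),\qquad\gamma=1+\Delta+O_P(\rho^2).$$

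Write $E'$ for expectation given the first half. By (\ref{WZ}), $E'Z=e^{\lambda(\gamma-1)}$, so that
$$E'Z=1+o_P(1),\qquad \arg E'Z=\lambda\im\Delta+O_P(\lambda\rho^2).$$
Here $\lambda\rho^2=o(\rho)=o(\sqrt{\lambda/M})$. Similarly $E'|Z|^2=e^{\lambda(\gamma_2-1)}$, where
$$\gamma_2=\prod_i(q_i+p_i|z_i|^2)=\prod_i\Big(|1+b_id_i|^2+\frac{p_iq_i|b_i|^2}{\tilde p_i^2}\Big).$$
Since $|b_i|/\tilde p_i\le2\pi/(\tilde q_i\tilde s_1)$, we have
$$\ln\gamma_2\le\frac{4\pi^2}{\tilde s_1^2}\sum_i\frac{p_iq_i}{\tilde q_i^2}+O_P(\rho)=\frac{4\pi^2}{s_1}+O_P(\rho).$$
Hence $\lambda(\gamma_2-1)\le4\pi^2v+O_P(\lambda\rho+\lambda/k^2)$, which gives
$$E'|Z|^2\le e^{4\pi^2v+o_P(1)}=O_P(\lambda/X)=o_P(\lambda).$$
Thus $\bar Z-E'Z=o_P(\sqrt{\lambda/M})$. As $\lambda/M\to0$, we conclude that
$$\arg\bar Z=\lambda\im\Delta+o_P(\sqrt{\lambda/M}).$$

Let $\bar N_2$ be the mean of the $N_m$ over the second half. The variance of $W$ given $N$ is $O(N/k)$, so by (\ref{WZ}) $\bar W=\bar N_2(b+\Delta)+o_P(\sqrt{\lambda/M})$. Subtracting, and using $(\bar N_2-\lambda)\Delta=o_P(\sqrt{\lambda/M})$, we get $\hat\lambda_2=\bar N_2+o_P(\sqrt{\lambda/M})$. The same holds for the other half, and we have proved

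\begin{theorem}\label{tsuff}
Let $\hat\lambda$ be the moment-type estimator if $M<k$, and the phase estimator if $M\ge k$. Under (\ref{A}) and (\ref{C}), $\hat\lambda$ matches perfect inspection.
\end{theorem}

\section{Maximum likelihood estimation}\label{ml}

Let $\mathcal I$ be the Fisher information matrix of one item for $(\lambda,p_1,\dots,p_k)$, and let $V=[\mathcal I^{-1}]_{11}$. For fixed parameters and $M\to\infty$, the consistent root $\lambda^*$ of the likelihood equations satisfies $\sqrt M(\lambda^*-\lambda)\to N(0,V)$ in distribution (Lehmann and Casella \cite{lehmann}, Ch.~6, Theorem 5.1). Thus $\lambda/V$ is the large-sample efficiency relative to perfect inspection.

\subsection{An exact formula for the asymptotic variance}

If $N$ were observed, the scores for $\ln\lambda$ and $\ln p_i$ would be $N-\lambda$ and $(R_i-p_iN)/q_i$. The actual scores are their conditional expectations given $R$. By (\ref{xi}), the score and the information for $\ln t$ in the family $P_t$, at $t=\lambda$, are
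\begin{equation}\label{S}
S=\kappa\big(E(N\mid R)-T\big),\qquad J=ES^2=\kappa^2\big(v-E\Var(N\mid R)\big).
\end{equation}
We have $J>0$, because $\Cov_t(R_1,R_2)=\mu_1\mu_2/t$ has nonzero derivative in $t$.

All scores lie in the span of $S$ and the $R_i-\mu_i$. They fill this space: $S$ is orthogonal to every $R_j$, and the score for $\mu_i$ at fixed $\lambda$ has covariance $\delta_{ij}$ with $R_j$, so these $k+1$ scores are linearly independent. In particular
$$\psi=T-\lambda+\frac{\lambda}{J}S$$
is a combination of scores. By (\ref{orth}) and $E(SN)=E(S\xi)=J/\kappa$, it satisfies $E(\psi N)=\lambda$ and $E(\psi R_i)=\lambda p_i$. So its covariance is $1$ with the score for $\lambda$ and $0$ with the scores for the $p_i$. This means that $V=E\psi^2$, and we obtain

\begin{theorem}\label{texact}
For all $\lambda>0$, $k\ge2$ and $p_i\in(0,1)$,
$$V=\lambda-\frac\lambda\kappa+\frac{\lambda^2}{J}.$$
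\end{theorem}

\subsection{The quadratic part of the information}

We first isolate the information contained in the covariances. Let $\mathbf 1$ be the vector of ones, and define
$$K=\diag(\omega)-\frac{\omega\omega^\top}{\kappa},\qquad B=\mathrm{Id}-\mathbf1\mathbf1^\top,\qquad y=\frac{1}{\sqrt\lambda}K\diag(p)^{-1}(R-\mu).$$
In coordinates,
\begin{equation}\label{y}
y_i=\frac{R_i-p_iT}{q_i\sqrt\lambda},\qquad y_0:=\sum_{i=1}^ky_i=\frac{T-\lambda}{\sqrt\lambda}.
\end{equation}
From $(R_i-p_iN)/q_i=\sqrt\lambda\,y_i-\omega_i\xi$ and (\ref{orth}), the vector $y$ has covariance matrix $K$. Put $Q=\frac12(y^\top By-\tr BK)$ and
\begin{equation}\label{J0}
J_0=\frac12\tr(BKBK)=\frac{s_2}{2}-\frac{s_3}{\kappa}+\frac{s_1^2+s_2^2-2s_2}{2\kappa^2}.
\end{equation}
As $K$ is positive definite, $J_0$ is positive and continuous in $p$ for each $k\ge2$. Since also $J_0=s_2/2+O(1)$, we have $J_0\asymp k$.

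Under $P_t$, the derivative of the covariance matrix of $R$ with respect to $\ln t$, at $t=\lambda$, is $\lambda\diag(p)B\diag(p)$. That of the fixed linear statistic $y$ is therefore $KBK$. Differentiating $E_tQ$ gives
\begin{equation}\label{SQ}
E(SQ)=J_0 .
\end{equation}

Next, $\sqrt\lambda\,y$ is a centered compound Poisson sum. Each defect contributes a vector $\eta=K\diag(p)^{-1}\chi$, where $\chi\in\{0,1\}^k$ records who detected it. The coordinates of $\eta$ and their sum are $O(1)$. Hence $y_0,\dots,y_k$ have uniformly bounded moments of each order, and $\eta^\top B\eta=O(k)$. The fourth cumulants of $y$ are the fourth moments of $\eta$ divided by $\lambda$, so
\begin{equation}\label{QQ}
EQ^2=J_0+\frac{E(\eta^\top B\eta)^2}{4\lambda}=J_0+O\Big(\frac{k^2}\lambda\Big).
\end{equation}

\subsection{The periodic part of the information}

The density of a $N(0,w)$ variable reduced modulo $1$ is
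\begin{equation}\label{theta}
\theta_w(x)=\sum_{n\in\mathbb Z}\frac{e^{-(x-n)^2/2w}}{\sqrt{2\pi w}}=1+2\sum_{j\ge1}e^{-2\pi^2j^2w}\cos2\pi jx .
\end{equation}
Let $h_w=\theta_w'/\theta_w$, and let $I(w)=\int_0^1h_w^2\theta_w\,dx$ be the Fisher information for a shift of this density. As $w\to\infty$, we have $e^{2\pi^2w}h_w(x)\to-4\pi\sin2\pi x$ uniformly in $x$, so that
\begin{equation}\label{Iw}
I(w)\sim8\pi^2e^{-4\pi^2w}.
\end{equation}

\begin{theorem}\label{tinfo}
Under (\ref{A}), whatever the behavior of $k\ge2$,
$$J=(1+o(1))\big(J_0+\lambda^2I(v)\big).$$
\end{theorem}

\begin{proof}
Put $H=J_0+\lambda^2I(v)$. Passing to a subsequence, we may assume $v\to v_\infty\in[0,\infty]$.

Suppose first that $v_\infty=0$. The counts determine $\xi$ modulo $1$, and the integer nearest to $\xi$ has absolute value at most $4\xi^2$. So $E\Var(N\mid R)\le16E\xi^4$. Given $N$, the sum in (\ref{xi}) consists of $Nk$ independent bounded centered terms, whence $E\xi^4=O(v^2)$. By (\ref{S}), $J\sim\kappa^2v=\lambda\kappa$. The same argument applies to a $N(0,v)$ variable, whose mean given its value $x$ modulo $1$ is $-vh_v(x)$, and shows that $v^2I(v)\sim v$. Thus $H\sim\lambda\kappa$ as well.

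From now on $v_\infty>0$, so that $k=O(\lambda)$. Note that
\begin{equation}\label{small}
k=O(H),\qquad k^2/\lambda=o(H).
\end{equation}
Indeed $k^2/\lambda=o(k)$ if $v_\infty=\infty$, and $H\asymp\lambda^2$ otherwise. Write $L=\ln\lambda$ and $\|\cdot\|$ for the $L^2$ norm. Let $G$ be the event that $|y_i|\le L$ for $0\le i\le k$. By Bernstein's inequality, $P(G^c)$ decays faster than any power of $\lambda$. The fourth moments of $S$ and $Q$ grow polynomially, so $\|(S-Q)1_{G^c}\|\to0$. The symbol $\tO$ will denote a bound which holds uniformly on $G$, up to a fixed power of $L$.

\medskip\noindent{\it Step 1: the conditional distribution of $N$.}
For $n\ge\max_iR_i$, the probability $P(N=n\mid R)$ is proportional to $e^{F(n)}$, where
$$F(x)=x\ln\Big(\lambda\prod_iq_i\Big)+(k-1)\ln\Gamma(x+1)-\sum_i\ln\Gamma(x-R_i+1).$$
This function is concave, because $(\ln\Gamma)''$ is positive and decreasing. Put $u_i=\sqrt\lambda\,y_i/T$. By (\ref{y}), $T-R_i=q_iT(1-u_i)$ and $\lambda=T(1-u_0)$. Stirling's series gives, on $G$,
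$$F'(T)=\ln(1-u_0)-\sum_{i=1}^k\ln(1-u_i)+\frac1{2T}\Big(k-1-\sum_{i=1}^k\frac1{q_i(1-u_i)}\Big)+O\Big(\frac k{\lambda^2}\Big).$$
The linear terms of the logarithms cancel, and $k-1-\sum q_i^{-1}=-\kappa$. Put
$$\tau=1+2s_1+s_2=\sum_iq_i^{-2}-(k-1).$$
Then $\tr BK=\kappa-\tau/\kappa$, and therefore
\begin{equation}\label{F1}
\lambda F'(T)=\frac{y^\top By-\kappa}{2}+\mathcal E=Q-\frac{\tau}{2\kappa}+\mathcal E,
\end{equation}
where $|\mathcal E|\le C\lambda^{-1/2}\sum_{i=1}^k(1+|y_0|+|y_i|)^3$ on $G$. Together with (\ref{QQ}), this gives
\begin{equation}\label{F1b}
\|\mathcal E1_G\|=O(k/\sqrt\lambda),\qquad \|\lambda F'(T)1_G\|=O(\sqrt k),\qquad F'(T)=\tO(1/v).
\end{equation}
Stirling's series also gives, for $|x-T|\le\sqrt\lambda L^2$,
$$F''(x)=-\frac1v\big(1+\tO(\lambda^{-1/2})\big),\qquad F'''(x)=\frac\tau{\lambda^2}\big(1+\tO(\lambda^{-1/2})\big).$$

\noindent{\it Step 2: its mean.}
Define
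$$w=-\frac1{F''(T)},\qquad c=T+wF'(T),\qquad\beta=\frac{\tau}{6\lambda^2}.$$
Then $w=v(1+\tO(\lambda^{-1/2}))$, $c-T=\tO(1)$ and $\beta=O(1/(\lambda v))$. For $|x|\le\sqrt vL$ we have $(x+c-T)^3=x^3+\tO(v)$ and $\beta x^3=\tO(\lambda^{-1/2})$. Taylor's formula at $T$ therefore gives, in this range,
\begin{equation}\label{local}
e^{F(c+x)}=C(R)\,e^{-x^2/2w}\big(1+\beta x^3+\tO(1/\lambda)\big).
\end{equation}
Outside this range, concavity gives $F(c+x)\le F(c)-L|x|/(3\sqrt v)$. At the integer nearest to $c$ we have $F\ge F(c)-O(1)$. So the integers outside the range contribute less than any power of $\lambda^{-1}$ to the conditional mass and to the conditional mean of $N-c$.

Let $E_0$ refer to the distribution on $x\in\mathbb Z-c$ with weights proportional to $e^{-x^2/2w}$. The range $|x|>\sqrt vL$ is equally negligible for its moments. We have
$$E_0e^{zx}=e^{wz^2/2}\,\frac{\theta_w(c+wz)}{\theta_w(c)}.$$
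For $w$ bounded away from $0$, $\theta_w$ is bounded below and each of its derivatives is $O(e^{-2\pi^2w})$. Hence
$$E_0x=wh_w(c)=O(1),\qquad E_0x^3=O(1),\qquad E_0x^4=3w^2+O(1).$$
Using (\ref{local}), we get
$$E(N\mid R)-c=\frac{E_0x+\beta E_0x^4+\tO(\sqrt v/\lambda)}{1+\beta E_0x^3+\tO(1/\lambda)}=wh_w(c)+\frac{\tau}{2\kappa^2}+\tO\Big(\frac{\sqrt v}\lambda\Big),$$
that is,
$$S=\kappa wF'(T)+\frac\tau{2\kappa}+\kappa wh_w(c)+\tO\big(\sqrt{k/\lambda}\big).$$
Here $\kappa w=\lambda(1+\tO(\lambda^{-1/2}))$, and the constant $\tau/(2\kappa)$ cancels the one in (\ref{F1}). By (\ref{small}) and (\ref{F1b}),
\begin{equation}\label{split}
\big\|S-Q-\kappa wh_w(c)1_G\big\|=o(\sqrt H).
\end{equation}

\noindent{\it Step 3: the size of the periodic term.}
We claim that
\begin{equation}\label{per}
\|\kappa wh_w(c)1_G\|^2=\lambda^2I(v)+o(H).
\end{equation}
If $v>L$, both the left side and $\lambda^2I(v)$ tend to $0$. So assume $v\le L$. Then $\kappa\ge\lambda/L$, and $w-v\to0$ uniformly on $G$. By (\ref{F1b}), $(c-T)1_G\to0$ in probability.

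Modulo $1$ we have $T=-\xi$. In (\ref{xi}), $(N-\lambda)/\kappa\to0$ in probability. Given $N$, the rest of $\xi$ is a sum of $Nk$ independent centered terms of size $O(1/k)$. For a fixed integer $j$, the logarithm of its characteristic function at $2\pi j$ is
$$-2\pi^2j^2\frac{Ns_1}{\kappa^2}+O\Big(\frac N{k^2}\Big)=-2\pi^2j^2v+o_P(1).$$
Comparing with (\ref{theta}), we see that $T$, and hence $c$, converges in distribution modulo $1$ to the density $\theta_{v_\infty}$, where $\theta_\infty=1$.

As $w\to v_\infty$, the functions $e^{2\pi^2w}h_w$ converge uniformly to a continuous periodic function $g\not\equiv0$. Consequently the left side of (\ref{per}) and $\lambda^2I(v)$ are both asymptotic to $\lambda^2e^{-4\pi^2v}\int_0^1g^2\theta_{v_\infty}dx$. This proves (\ref{per}).

Combining (\ref{SQ}), (\ref{QQ}), (\ref{small}), (\ref{split}) and (\ref{per}), we obtain
$$J=\|S-Q\|^2+2E(SQ)-EQ^2=\lambda^2I(v)+J_0+o(H),$$
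as required.
\end{proof}

\subsection{The threshold}

By Theorem \ref{texact}, $\lambda/V=(1-1/\kappa+\lambda/J)^{-1}$. We again argue along subsequences. If $v$ is bounded, then $\kappa$, $J/\lambda$ and $X$ all tend to infinity. If $v\to\infty$, then Theorem \ref{tinfo} and (\ref{Iw}) give $J/\lambda=(1+o(1))X+o(1)$, and either $\kappa\to\infty$ or $X\to0$. In each case we arrive at

\begin{theorem}\label{teff}
Under (\ref{A}),
$$\frac\lambda V=\frac{X}{1+X}+o(1).$$
In particular, suppose that all detection rates equal $p$, fix $\delta>0$, and put
$$k^*=4\pi^2\,\frac{1-p}{p}\,\frac{\lambda}{\ln\lambda}.$$
Then $\lambda/V\to0$ if $k\le(1-\delta)k^*$, and $\lambda/V\to1$ if $k\ge(1+\delta)k^*$.
\end{theorem}

When $k\asymp k^*$, (\ref{S}) and Theorem \ref{tinfo} give $E\Var(N\mid R)\sim v\asymp\ln\lambda$. So full efficiency is reached although the individual counts cannot be predicted with bounded mean squared error, even with all parameters known.

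The case $k=2$ provides a numerical check. There $J\to J_0=p_1p_2(1+p_1p_2)/(1-p_1p_2)^2$, the value for the bivariate normal approximation. Take $\lambda=10$, $p_1=0.4$, $p_2=0.7$, and replace $J$ by $J_0$ in Theorem \ref{texact}. For $M=100,200,500$ this gives standard deviations $1.23$, $0.87$, $0.55$, against the values $1.22$, $0.86$, $0.55$ computed from the information matrix in \cite{gk}. The ratio to the standard deviation of the moment estimator of \cite{gk} tends to $(1-p_1p_2)/(1+p_1p_2)=0.5625$. This accounts for the nearly constant ratios $0.5605$ and $0.5621$ observed there for $\lambda=10$ and $\lambda=100$.

\section{Lower bounds for all estimators}\label{lower}

We use the Hellinger distance $d_H$, defined by $d_H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It satisfies $d_H^2\le KL(P,P')\le\ln\sum P^2/P'$, where $KL$ is the Kullback--Leibler divergence. Samples of size $M$ from $P$ and $P'$ have affinity $(1-d_H^2/2)^M$, which has two standard consequences (Tsybakov \cite{tsybakov}, Section 2.4):
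\begin{itemize}
\item[(a)] If $d_H\le1$ and $Md_H^2=O(1)$, no sequence of events has probability tending to $1$ for one sample and to $0$ for the other.
\item[(b)] If $Md_H^2\to0$, the total variation distance between the samples tends to $0$.
\end{itemize}

\subsection{Adding one defect to every item}

We compare the law of $(N+1,R)$ under $P_t$ with the law of $(N,R)$ under $P_{t+1}$, for $t\ge\lambda$. For the first coordinate the likelihood ratio at $n$ is $e\frac nt(\frac t{t+1})^n$. With $x=1/(t+1)$, its mean under the first law is $e^x(1-x+x^2)$. So the divergence of the first coordinates is at most $x^2\le t^{-2}$.

Given that the first coordinate equals $n+1$, each count is $Binomial(n,p)$ under one law and $Binomial(n+1,p')$ under the other, where $p=p'(1+1/t)$. Put $q=1-p$, $q'=1-p'$ and
$$\nu=\frac{p^2}{p'}+\frac{q^2}{q'}-1=\frac{p'}{t^2q'}.$$
For these two binomial laws, the identity $\binom nr/\binom{n+1}r=1-\frac r{n+1}$ gives
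$$\sum\frac{P^2}{P'}=(1+\nu)^n\cdot\frac1{q'}\Big(1-\frac n{n+1}\cdot\frac{p'(1+1/t)^2}{1+\nu}\Big).$$
Apply $\ln z\le z-1$ to $1+\nu$ and to the second factor. Then average over $n\sim Poisson(t)$, using $E\frac n{n+1}\ge1-\frac1t$. The conditional divergence is at most
$$\frac{p'}{q'}\Big(\frac1t+1-\frac{(1-1/t)(1+1/t)^2}{1+\nu}\Big)=\frac p{q'}\cdot\frac{\nu+t^{-2}}{1+\nu}\le\frac{p}{q^2t^2}.$$
Summing over the inspectors, the total divergence is at most $\lambda^{-2}(1+\sum_ip_i/q_i^2)$.

For an integer $j\ge0$, let $P^{[j]}$ be the law of $(N-j,R)$ under $P_{\lambda+j}$. The triangle inequality now yields
\begin{equation}\label{shift}
d_H(P^{[0]},P^{[j]})\le C\,\frac{j\sqrt k}{\lambda}.
\end{equation}
Thus the periodic part of the information, however large, does not enter the bound for integer changes of $\lambda$.

\subsection{Necessity of the condition}

\begin{theorem}\label{tmain}
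Assume (\ref{A}), with arbitrary $k\ge2$ and $M\ge2$. There is an estimator which matches perfect inspection under $P_t$, for every sequence $t\in[\lambda,\lambda+\lambda^{2/3}]$, if and only if (\ref{C}) holds.
\end{theorem}

\begin{proof}
The models $P_t$ satisfy (\ref{A}) with $\epsilon/2$ in place of $\epsilon$. Their values of $v$ obey $v\le v(t)\le v(1+O(\lambda^{-1/3}))$. Hence $X(t)\le2X$ for large $\lambda$, and $X(t)\sim X$ whenever $X\to\infty$. So (\ref{C}) carries over to $P_t$, and sufficiency follows from Theorem \ref{tsuff}.

Suppose that (\ref{C}) fails and that $\hat\lambda$ is an estimator with the stated property. Along a subsequence, $k=O(\lambda)$ and either $Mk=O(\lambda^2)$ or $X=O(1)$. Put $\ell=\alpha\sqrt{\lambda/M}$, where $\alpha>0$ is a small constant.

\medskip\noindent{\it Case 1: $Mk=O(\lambda^2)$.} Take $j=\lceil\ell\rceil$. By (\ref{shift}),
$$d_H^2(P^{[0]},P^{[j]})\le C\Big(\frac{\alpha^2}M+\frac k{\lambda^2}\Big),$$
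so (a) applies if $\alpha$ is small enough. Consider the event that $\hat\lambda$ is within $j/2$ of the sample mean of the first coordinate. This mean is $\bar N$ under $P^{[0]}$ and $\bar N-j$ under $P^{[j]}$, while $\hat\lambda-\bar N=o_P(j)$ under both. The probabilities of the event tend to $1$ and $0$, contradicting (a).

\medskip\noindent{\it Case 2: $X=O(1)$.} Now $v\to\infty$, and Theorem \ref{tinfo} gives $J(t)=O(k+\lambda X)=O(\lambda)$, uniformly in $t$. The distance between the laws of $R$ under $P_\lambda$ and $P_{\lambda+\ell}$ is therefore
$$d_H\le\frac12\int_\lambda^{\lambda+\ell}\frac{\sqrt{J(t)}}{t}\,dt\le\frac{C\alpha}{\sqrt M},$$
and (a) applies again. We may assume that $k\to\infty$ or that $k$ is bounded.

If $k\to\infty$, let $U=\sum_{m,i}R_{m,i}/(M\sum_ip_i)$. Under $P_t$ we have $U=(\lambda/t)\bar N+O_P(\sqrt{\lambda/(Mk)})$. So $(\hat\lambda-U)/\ell$ tends in probability to $0$ under $P_\lambda$ and to $1$ under $P_{\lambda+\ell}$. This contradicts (a).

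If $k$ is bounded, then $J(t)=O(1)$ and $Md_H^2\to0$. But $\sqrt{M/\lambda}\,(\hat\lambda-\lambda)$ has the limit $N(0,1)$ under $P_\lambda$ and $N(\alpha,1)$ under $P_{\lambda+\ell}$. This contradicts (b).
\end{proof}

The lower bound applies even to estimators which are told the mean counts $\mu_i$, whereas the estimator of Theorem \ref{tsuff} uses only the data. For equal rates and $k\sim(1+\delta)k^*$, the theorem says that perfect inspection can be matched exactly when $M/(\lambda\ln\lambda)\to\infty$.

\subsection{Confidence intervals with too few items}

Suppose that $k=o(\lambda)$ and $Mk=o(\lambda^2)$. Let $CI$ be an interval computed from the counts, of length at most $C\sqrt{\lambda/M}$, and let $j$ be the smallest integer exceeding this bound. Then $Mj^2k/\lambda^2\to0$. Fix $n$. By (\ref{shift}) and (b), the laws of the data under $t=\lambda,\lambda+j,\dots,\lambda+(n-1)j$ merge in total variation. The interval contains at most one of these $n$ values, so the $n$ coverage probabilities add up to at most $1+o(1)$. Since $n$ is arbitrary, we obtain

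\begin{theorem}
Assume (\ref{A}), $k=o(\lambda)$ and $Mk=o(\lambda^2)$. Every interval estimator $CI$ whose length is at most a constant times $\sqrt{\lambda/M}$ satisfies
$$\inf_{\lambda\le t\le\lambda+\lambda^{2/3}}P_t(t\in CI)\to0 .$$
\end{theorem}

If in addition $X\to\infty$, then $V\sim\lambda$. An interval of the length prescribed by the information matrix then has worst-case coverage tending to zero, however it is centered. This occurs, for example, when $k\sim\lambda/\sqrt{\ln\lambda}$ and $M\le\lambda$.

\section{Comparison with Capture-Recapture}\label{comparison}

Suppose now that the findings can be matched, so that we know which inspectors found each detected defect. Put $\pi_0=\prod_iq_i$. The number of defects missed by everybody is $Poisson(\lambda\pi_0)$, independently of the data. The derivation of Theorem \ref{texact} is unchanged if we condition on these data instead of on $R$, and (\ref{S}) becomes $J=\kappa^2(v-\lambda\pi_0)$. This gives
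$$V_{CR}=\lambda\Big(1+\frac{\pi_0}{1-\kappa\pi_0}\Big),$$
which for $k=2$ is the expression in \cite{gk}.

The efficiency of Capture-Recapture thus does not depend on $\lambda$. With detection rates $1/2$, seven inspectors give more than $99\%$. With unmatched counts and equal rates, Theorem \ref{teff} shows that any fixed efficiency strictly between $0$ and $1$ takes $(1+o(1))k^*$ inspectors, so that $1\%$ and $99\%$ cost the same to first order.

Two limitations of these results should be noted:
\begin{itemize}
\item[(1)] The threshold sharpens only logarithmically. For equal rates, at the point $X=1$, the quadratic part of the information is about $\frac{p}{1-p}\cdot\frac{2\pi^2}{\ln(8\pi^2\lambda)}$ times the periodic part. For $\lambda=1000$ this expression is $0.02$ when $p=0.01$, but $1.75$ when $p=0.5$. At moderate defect rates, an abrupt transition should therefore be expected only for many weak inspections, such as repeated automatic scans.
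\item[(2)] Detection rates tending to $0$ or $1$ are not covered by our proofs. Nor are dependent inspectors, or detection rates which vary from item to item.
\end{itemize}

\end{document}
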